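# The Last Iterate Under Biased Gradient Estimations: A Tight Lower Bound for All Continuous Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compression, clipping and meta-learning produce gradient errors that obey an affine bound $\mathbf E\|\eta\|^2\le B\,\mathbf E\|\nabla f\|^2+C$. Under this bound, parallel momentum methods are known to visit some point whose squared gradient norm is $O(C)$. We determine what can be guaranteed at the point they return. For smooth strongly convex problems with condition number $\kappa$, the optimal guarantee is $\Theta\big(C\kappa^{1-\sqrt{1-B}}\big)$ when $0<B<1$, and $(\frac12+o(1))\,C\ln\kappa$ when $B=0$. The same holds for convex problems with initial gap $\Delta$ and $\kappa=L\Delta/C$. The lower bound applies to every deterministic method that depends continuously on the received gradients, however many iterations it runs. Its proof combines the potential theory of Markov chains with Brouwer's theorem. Plain momentum attains the bound with any momentum weight, which improves the previous $O(\kappa C)$ last-iterate guarantee.

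## I. Introduction

In server-worker training, $n$ workers jointly minimize $f(x)=\frac1n\sum_{i=1}^nf_i(x)$ over $x\in\mathbb R^d$. At iteration $k$, the server receives an aggregate

$$g^k=\nabla f(x^k)+\eta^k,$$

where the error $\eta^k$ need not have mean zero. The momentum method with step-size $\gamma>0$ and weight $\beta\in(0,1]$ then computes

$$v^k=(1-\beta)v^{k-1}+\beta g^k,\qquad x^{k+1}=x^k-\gamma v^k. \tag{1}$$

Beikmohammadi, Khirirat and Magnússon [1] analyze (1) under the affine error bound. For $B$ below a threshold that is at most $1/2$, they prove

$$\min_{0\le k<K}\mathbf E\|\nabla f(x^k)\|^2=O(1/K)+O(C). \tag{2}$$

They point out that (2) says nothing about $x^K$, the point one normally uses. Their second result does concern the last iterate, and bounds its objective gap by $O(C/\mu)$ on $\mu$-strongly convex problems. For the squared gradient norm, however, it yields only $O(\kappa C)$, where $\kappa=L/\mu$.

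This leaves a factor $\kappa$ between the best iterate and the last one. One might hope to remove it by a sharper analysis, a schedule for $\gamma$ and $\beta$, averaging, or an adaptive update. We show that a power of $\kappa$ can be removed, and that none of these devices removes the rest.

### A. Contributions

We prove a lower bound for all methods whose queries and output are continuous functions of the received gradients (Theorem 1). It holds for every iteration budget and needs no linear-span assumption. We also bound the last iterate of (1) for every $B<1$ and every $\beta$ (Theorem 2). The two results give the following floors for the squared gradient norm.

| Output rule | $B=0$ | $0<B<1$ |
|---|---|---|
| Best or random iterate [1], [2] | $O(C)$ | $O(C)$ |
| Last iterate, from [1], [2] | $O(\kappa C)$ | $O(\kappa C)$ |
| **Best continuous method, attained by (1)** | $(\frac12+o(1))\,C\ln\kappa$ | $\Theta\big(C\kappa^{1-\sqrt{1-B}}\big)$ |

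The $O(1/K)$ term in (2) is affected too. If $B>3/4$, no continuous method achieves it, even on convex problems with $C=0$. Finally, for heterogeneous workers with $\alpha$-contractive compression, we show that the exact exponent of $\kappa$ is $1-\sqrt\alpha$.

### B. Organization

Section II reviews earlier work. Section III states the bounds, and Section IV applies them to specific estimators. Section V contains the proofs, and Section VI concludes. Two auxiliary facts are proved in the Appendix.

## II. Related Works

### A. Biased Gradient Estimation

Ajalloeian and Stich [2] analyze SGD with affinely bounded bias, and [1] treats momentum. For relative errors ($C=0$), Vernimmen and Glineur [3] bound the smallest gradient of gradient descent on convex problems, while Vasin et al. [4] study acceleration.

Vasin and Gasnikov [5] prove iteration lower bounds for linear-span methods on quadratics with $C=0$. Their convex bound on the objective gap has order $K^{-2(1-\arcsin(\sqrt B)/\pi)}$, which decays faster than $1/K$ for every $B<1$. Limits of biased oracles on non-convex problems are studied in [6]. Our floor is of a different kind from these iteration bounds: no number of iterations removes it, yet a single discontinuous selection does.

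### B. Last-Iterate Guarantees

For non-smooth convex problems, the last iterate of the subgradient method loses a logarithmic factor [7]. This factor disappears if the step-sizes may depend on the horizon [8], [9]. Recent lower bounds therefore address methods that do not know the horizon [10], [11]. Ours holds even when the horizon is known.

The closest result is due to Drori and Shamir [12]. They use the intermediate value theorem to show that continuous aggregation rules cannot guarantee a small gradient on non-convex problems. Their example has two separated stationary regions, which convexity excludes. We take the continuity requirement from their work and show that an obstruction persists under strong convexity.

### C. Proof Techniques

We use smooth convex interpolation [13] and the multipliers of performance estimation [14]. Capacities of non-reversible Markov chains are standard [15], and our fixed-point step is the Hartman–Stampacchia argument [16]. The auxiliary quadratic in Section V-B is a chain of the type used in [17].

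The upper bound uses the customary auxiliary sequence for momentum, see e.g. [18]. Its shrinking proximal parameter is related in spirit to the moving reference points of [9]. To our knowledge, the construction of hard gradients from arbitrary multipliers (Lemma 2), and its use against continuous methods, are new.

## III. Optimal Last-Iterate Bounds with Biased Gradients

We take $x^0=0$ without loss of generality, and use the following assumptions.

**Assumption 1 (Smoothness and convexity).** The function $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $f(x^0)-f^\star\le\Delta$, where $f^\star=\inf f$ and $L,\Delta>0$.

**Assumption 2 (Strong convexity).** The function $f$ is $\mu$-strongly convex, with $0<\mu\le L$.

**Assumption 3 (Affine error bound [1]).** There are $B\in[0,1)$ and $C\ge0$ such that, for every $k$,

$$\mathbf E\|\eta^k\|^2\le B\,\mathbf E\|\nabla f(x^k)\|^2+C.$$

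The restriction $B<1$ is necessary, since $B=1$ permits $g^k=0$ for all $k$. Throughout, we write

$$s=\sqrt{1-B},\qquad \Psi_s(t)=\int_1^t y^{-s}\,dy .$$

Thus $\Psi_1(t)=\ln t$, and $\Psi_s(t)=(t^{1-s}-1)/(1-s)$ for $s<1$.

**Definition 1.** A *continuous method* with $K$ iterations consists of continuous maps $X_k:(\mathbb R^d)^k\to\mathbb R^d$ for $1\le k\le K$. It sets $x^k=X_k(g^0,\dots,g^{k-1})$ and returns $x^K$. The maps may depend on $K$ and on all problem constants.

This class contains heavy-ball and Nesterov momentum with arbitrary schedules, weighted averaging, scheduled restarts, and server-side clipping. It also contains AdaGrad and Adam with a positive stabilizer.

Our main result is the following.

**Theorem 1.** Fix a continuous method with $K\ge1$ iterations in dimension $d\ge(K+3)^2$.

1. *(Convex problems)* Let $0<C_0\le C+\frac{BL\Delta}{16(K+1)^2}$. There are a function and deterministic errors satisfying Assumptions 1 and 3 such that
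$$\|\nabla f(x^K)\|^2\ge\frac{sC_0}{2+B}\,\Psi_s\Big(\frac{sL\Delta}{6C_0}\Big)-C_0 .$$

2. *(Strongly convex problems)* Let $0<C\le2\mu\Delta$. There are a function and deterministic errors satisfying Assumptions 1–3 such that
$$\|\nabla f(x^K)\|^2\ge\frac{sC}{(1+B)(2+B)}\,\Psi_s\Big(\frac{sL}{12\mu}\Big)-2C .$$

*Proof.* See Sections V-A and V-B. ∎

***Key lemma for the matching upper bound.*** We track the gap between $f$ and its Moreau envelope,

$$D_\tau(x)=\max_y\Big\{f(x)-f(y)-\frac{\|x-y\|^2}{2\tau}\Big\},$$

and let $\tau$ decrease as the last iteration approaches.

**Lemma 1.** Let Assumption 1 hold, $\tau>\gamma>0$ and $\sigma\in[0,1]$. For all $x,g\in\mathbb R^d$,

$$
\begin{aligned}
D_{\tau-\gamma}(x-\gamma g)\le{}&\Big(1-\frac{\sigma\gamma}{\tau}\Big)D_\tau(x)+\frac{L\gamma^2}{2}\|g\|^2\\
&+\frac{\gamma}{2(1+\sigma)}\Big[\|g-\nabla f(x)\|^2-(1-\sigma^2)\|\nabla f(x)\|^2\Big].
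\end{aligned}
$$

*Proof.* See Section V-C. ∎

The bracket matches Assumption 3 exactly when $\sigma=\sqrt{1-B}$. This is where the exponent comes from.

**Theorem 2.** Let Assumptions 1 and 3 hold. Run (1) with $v^{-1}=0$, any $\beta\in(0,1]$, and $\gamma=\varepsilon\beta/L$, where $0<\varepsilon\le s^2/128$. Fix $\nu\in[2\varepsilon,1]$, and put

$$\sigma=\sqrt{s^2-64\varepsilon},\qquad \chi=(1+2\nu)(1+\varepsilon/\nu)(1+38\varepsilon).$$

1. *(Convex problems)* With $t=1+\gamma LK/\nu$,
$$\mathbf E\|\nabla f(x^K)\|^2\le\chi\Big[\frac{2L\Delta}{\nu t^\sigma}+\frac{C}{1+\sigma}\Psi_\sigma(t)\Big].$$

2. *(Strongly convex problems)* Let Assumption 2 also hold, and let $\kappa=L/\mu$. For $K\ge H:=\lceil1/(\gamma\mu)\rceil$,
$$\mathbf E\|\nabla f(x^K)\|^2\le\chi\Big[\frac{2L\Delta}{\nu}(1-\gamma\mu\sigma^2)^{K-H}+\frac{C}{\sigma^2}\Big(\frac\kappa\nu\Big)^{1-\sigma}+\frac{C}{1+\sigma}\Psi_\sigma\Big(\frac{3\kappa}{\nu}\Big)\Big].$$

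*Proof.* See Section V-D. ∎

To compare the two theorems, define the best dimension-free guarantee of continuous methods:

$$\mathcal R=\inf_K\ \sup_d\ \inf_{X_1,\dots,X_K}\ \sup_{f,\,\eta}\ \mathbf E\|\nabla f(x^K)\|^2 .$$

**Corollary 1.** Let $C>0$. For convex problems, put $\kappa=L\Delta/C$. For strongly convex problems with $\Delta\ge C/(2\mu)$, put $\kappa=L/\mu$. In both cases, for fixed $B$ and $\kappa\to\infty$,

$$
\mathcal R=\begin{cases}\big(\tfrac12+o(1)\big)\,C\ln\kappa,&B=0,\\[2pt] \Theta\big(C\kappa^{1-\sqrt{1-B}}\big),&0<B<1.\end{cases}
$$

The hidden constants depend only on $B$. For every $\beta$, method (1) attains these bounds with suitable $\gamma$ and $K$.

*Proof.* See Section V-E. ∎

**Remark 1 (Continuity and determinism are both needed).** For $\beta=1$ and $\gamma=1/L$, smoothness gives

$$f(x^{k+1})\le f(x^k)-\frac1{2L}\big(\|\nabla f(x^k)\|^2-\|\eta^k\|^2\big).$$

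Hence, as in [2], a uniformly random index $\hat k<K$ satisfies

$$\mathbf E\|\nabla f(x^{\hat k})\|^2\le\frac{2L\Delta/K+C}{1-B}.$$

When the errors are deterministic, as in Theorem 1, one may instead let $\hat k$ minimize $\|g^k\|$. The triangle inequality then gives

$$(1-\sqrt B)\|\nabla f(x^{\hat k})\|\le(1+\sqrt B)\min_{k<K}\|\nabla f(x^k)\|+2\sqrt C.$$

Both rules reach $O(L\Delta/K+C)$. By Theorem 1, no continuous substitute for this selection, such as a softmin average, does so.

**Remark 2 (Purely relative errors).** Let $C=0$ and $0<B<1$. Taking the largest admissible $C_0$ in Theorem 1 gives

$$\|\nabla f(x^K)\|^2=\Omega\big(L\Delta\,K^{-2\sqrt{1-B}}\big).$$

For $B>3/4$, this is polynomially slower than the $O(1/K)$ rate in Remark 1. Theorem 2 achieves every exponent below $\sqrt{1-B}$. We do not close this factor of two in the exponent of $K$.

## IV. Applications

### A. Compressed Momentum Methods

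Suppose that the server receives $g^k=\frac1n\sum_iQ^k(\nabla f_i(x^k))$. The compressors may change between iterations. As in [1], they are $\alpha$-contractive and the workers are similar:

$$\|Q^k(y)-y\|^2\le(1-\alpha)\|y\|^2,\qquad\|\nabla f_i(x)-\nabla f(x)\|\le\zeta .$$

Proposition 1 of [1] gives $B=1-\alpha/8$ here, which lies outside the range of its convergence theorem. Our results cover every compression level.

**Proposition 1.** Fix $\alpha\in(0,1)$ and $\zeta>0$. Let Assumptions 1 and 2 hold with $\Delta\ge\zeta^2/(2\mu)$, and let $\kappa=L/\mu\to\infty$. For any $n$ and $\beta$, method (1) with suitable $\gamma$ and $K$ achieves

$$\|\nabla f(x^K)\|^2=O\big(\zeta^2\kappa^{1-\sqrt\alpha}\big).$$

No continuous method has a dimension-free guarantee of smaller order over this class, even for $n=2$.

*Proof.* See Section V-F. ∎

The lower bound concerns the worst contractive compressors, applied directly to gradients. It does not cover error feedback at the workers.

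### B. Clipped and Stochastic Composite Momentum Methods

Under their respective hypotheses, Propositions 2 and 3 of [1] place clipped and composite gradient estimators in the case $B=0$. When $f$ is strongly convex, Theorem 2 therefore lowers their last-iterate floor from $O(\kappa C)$ to $(\frac12+o(1))C\ln\kappa$. By Theorem 1, any further improvement must use more about these estimators than the size of their error.

## V. Proofs

The proof of Theorem 1 is organized as follows. A list of points and gradients comes from a smooth convex function if one inequality holds for each circulation on a certain graph. Given a single circulation, we construct gradients that satisfy its inequality wherever the method moves. Brouwer's theorem then selects a circulation whose gradients satisfy all the inequalities at once.

### A. Hard Gradients for a Given Circulation

Let $V=\{-1,0,\dots,K\}$, where node $-1$ represents the minimum. The directed edges are $(-1,0)$ and all pairs $(i,j)$ with $i\ge0$ and $j\ne i$. There are $(K+1)^2+1$ edges.

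A *circulation* assigns weights $\lambda_{ij}\ge0$ to the edges so that inflow equals outflow at every node. Let $\Lambda$ be the compact convex set of circulations with total weight one. Let $\Lambda^+$ consist of those that are positive on every edge. It is non-empty because the graph is strongly connected.

For a function $u$ on $V$, define

$$(\mathcal Lu)(i)=\sum_j\lambda_{ij}\big(u(j)-u(i)\big),\qquad \mathcal E(u)=\sum_{i,j}\lambda_{ij}\big(u(i)-u(j)\big)^2 .$$

Flow balance, applied to $u$ and to $u^2$, gives

$$\sum_i(\mathcal Lu)(i)=0,\qquad\mathcal E(u)=-2\sum_iu(i)(\mathcal Lu)(i). \tag{3}$$

**Lemma 2.** Let $L_0,\Delta_0,C_0>0$ and $N:=sL_0\Delta_0/(3C_0)>1$. There are bounded continuous maps

$$\Lambda^+\ni\lambda\mapsto w_j=(w_{j,0},\dots,w_{j,K})\in\mathbb R^{K+1},\qquad j\in V,$$

with $w_{-1}=0$, such that:

- **(a)** $\sum_{k>j}w_{j,k}^2\le B\|w_j\|^2+C_0$ for $0\le j\le K$;
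- **(b)** $\|w_K\|^2\ge\frac{sC_0}{2+B}\Psi_s(N)-C_0$;
- **(c)** $(\mathcal Lw_{\cdot,k})(i)=0$ whenever $i>k$;
- **(d)** $\sum_{i,j}\lambda_{ij}\|w_i-w_j\|^2\le2L_0\Delta_0\lambda_{-1,0}$.

The vector $w_j$ will be the true gradient at iteration $j$, and the error will erase its coordinates beyond $j$.

*Proof.*

**Step 1) Hitting probabilities.** Consider the Markov chain on $V$ with jump rates $\lambda_{ij}$. For $-1\le k<K$, let $u_k(j)$ be the probability that the chain started at $j$ hits $K$ before $\{-1,\dots,k\}$. Then

$$u_k(j)=0\ \ (j\le k),\qquad u_k(K)=1,\qquad(\mathcal Lu_k)(j)=0\ \ (k<j<K).$$

This linear system is strictly diagonally dominant, so $u_k$ is continuous in $\lambda$. Define the capacity

$$c_k=-(\mathcal Lu_k)(K)=\sum_{j<K}\lambda_{Kj}\big(1-u_k(j)\big).$$

For $0\le k<K$, we have $u_k\le u_{k-1}$, with strict inequality at node $k$. Since $\lambda$ is positive, $0<c_{-1}<\dots<c_{K-1}$. From (3),

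$$\mathcal E(u_k)=2c_k,\qquad c_{-1}=\lambda_{-1,0}\,u_{-1}(0)\le\lambda_{-1,0}. \tag{4}$$

Put $r_k=c_{-1}/c_k$ for $k<K$, and $r_K=0$. Thus $1=r_{-1}>r_0>\dots>r_K=0$. Let $G:[0,1]\to\mathbb R^V$ be the piecewise linear function with

$$G(0)=0,\qquad G(r_k)=r_ku_k\quad(k<K).$$

By (4), $\mathcal E(G(r))=2c_{-1}r$ at every breakpoint. Convexity of $\mathcal E$ then gives

$$\mathcal E(G(r))\le2c_{-1}r\qquad(0\le r\le1). \tag{5}$$

Let $U_j(r)=G_j(r)/r$ on $(0,1]$, and let $U_j(r)=U_j(1)$ for $r>1$. We have $U_j(r_k)=u_k(j)$ for $k<K$. Between breakpoints, $U_j$ is affine in $1/r$, and on $(0,r_{K-1}]$ it is constant. Hence $U_j$ is non-decreasing, with values in $[0,1]$. Moreover, $U_K\equiv1$, and $G_j$ vanishes on $[0,r_j]$.

**Step 2) The construction.** Set

$$q=1/s,\qquad\rho_0=N^{-s},\qquad A=\sqrt{C_0/(2+B)}.$$

For $\rho\in(0,1]$, define $z(\rho)\in\mathbb R^V$ by

$$z(\rho)=q\int_\rho^1\frac{G'(r)}{r^{q+1}}\,dr=q\Big[G(1)-\frac{G(\rho)}{\rho^{q+1}}+(q+1)\int_\rho^1\frac{G(r)}{r^{q+2}}\,dr\Big]. \tag{6}$$

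The second expression follows by integration by parts.

Let $\theta_j(\rho)=q\int_1^\infty U_j(\rho y)y^{-q-1}dy$. This function is non-decreasing and satisfies $U_j\le\theta_j\le1$. Also,

$$\rho^{-q}\theta_j(\rho)=U_j(1)+q\int_\rho^1U_j(r)r^{-q-1}dr\ \ge\ U_j(1).$$

Substituting this identity into (6) yields

$$z_j(\rho)=\rho^{-q}\big[(q+1)\theta_j(\rho)-qU_j(\rho)\big]-U_j(1).$$

Consequently,

$$\max\{0,\ \rho^{-q}\theta_j(\rho)-1\}\le z_j(\rho)\le(q+1)\rho^{-q}\theta_j(\rho). \tag{7}$$

For $0\le k\le K$, let $J_k=[r_k,r_{k-1}]\cap[\rho_0,1]$ and $m_k=\int_{J_k}\rho^{-q}d\rho$. Define

$$w_{j,k}=\frac{A}{\sqrt{m_k}}\int_{J_k}z_j(\rho)\,d\rho,$$

with $w_{j,k}=0$ if $m_k=0$. Since $G_{-1}\equiv0$, we have $w_{-1}=0$. The Cauchy–Schwarz inequality gives

$$(w_{i,k}-w_{j,k})^2\le A^2\int_{J_k}\rho^q\big(z_i(\rho)-z_j(\rho)\big)^2d\rho. \tag{8}$$

Taking $i=-1$ and using (7), we obtain $|w_{j,k}|\le A(q+1)N\sqrt{|J_k|}$. So the maps are bounded.

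The second expression in (6) is jointly continuous in $(\lambda,\rho)$. Hence $w_{j,k}$ is continuous where $m_k>0$. The bound just obtained gives continuity where $m_k=0$.

**Step 3) Properties (a) and (b).** If $r_j\le\rho_0$, the left side of (a) is zero. Otherwise, put

$$\theta=\theta_j(r_j),\qquad M=\int_{r_j}^1\rho^{-q}d\rho=\sum_{k\le j}m_k.$$

Note that $r_j^{1-q}=1+(q-1)M$.

We first bound the erased coordinates. Since $G_j$ vanishes on $[0,r_j]$, the function $z_j$ equals $z_j(r_j)$ on $(0,r_j]$. By (7), and by (8) with $i=-1$,

$$\sum_{k>j}w_{j,k}^2\le A^2(q+1)^2\theta^2r_j^{-2q}\int_0^{r_j}\rho^q\,d\rho=A^2(q+1)\theta^2\big(1+(q-1)M\big). \tag{9}$$

For the other coordinates, (7) and the monotonicity of $\theta_j$ give

$$\sum_{k\le j}\sqrt{m_k}\,w_{j,k}=A\int_{r_j}^1z_j(\rho)\,d\rho\ge A(\theta M-1).$$

It follows that

$$\sum_{k\le j}w_{j,k}^2\ge A^2(\theta^2M-2). \tag{10}$$

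Indeed, this follows from Cauchy–Schwarz if $\theta M\ge1$, and the right side is negative otherwise.

We have $(1-B)(q^2-1)=B$ and $(1-B)(q+1)=s+s^2$. Hence (9) and (10) imply

$$(1-B)\sum_{k>j}w_{j,k}^2-B\sum_{k\le j}w_{j,k}^2\le A^2(s+s^2+2B)\le A^2(2+B)=C_0 .$$

This is (a).

For $j=K$, we have $\theta_K\equiv1$. The argument for (10), applied on $[\rho_0,1]$, gives

$$\|w_K\|^2\ge A^2\Big(\int_{\rho_0}^1\rho^{-q}d\rho-2\Big)=A^2\big(s\Psi_s(N)-2\big).$$

Since $2A^2\le C_0$, this proves (b).

**Step 4) Properties (c) and (d).** Let $i>k$. For every $l$ with $-1\le l\le k$, the number $(\mathcal LG(r_l))(i)$ equals $0$ if $i<K$, and equals $-c_{-1}$ if $i=K$. In particular, it does not depend on $l$. Therefore $(\mathcal LG'(r))(i)=0$ for almost every $r\in[r_k,1]$. By (6), $(\mathcal Lz(\rho))(i)=0$ on $J_k$, which proves (c).

Next, $\sqrt{\mathcal E}$ is a seminorm. Applying it to the second expression in (6), and using (5) and $q\ge1$, we get

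$$\sqrt{\frac{\mathcal E(z(\rho))}{2c_{-1}}}\le q\Big[1+\rho^{-q-\frac12}+\frac{q+1}{q+\frac12}\big(\rho^{-q-\frac12}-1\big)\Big]\le\frac73\,q\,\rho^{-q-\frac12}.$$

Multiplying (8) by $\lambda_{ij}$ and summing now gives

$$\sum_{i,j}\lambda_{ij}\|w_i-w_j\|^2\le A^2\int_{\rho_0}^1\rho^q\,\mathcal E(z(\rho))\,d\rho\le2c_{-1}\cdot\frac{49}{9}A^2qN\le2c_{-1}L_0\Delta_0 .$$

The last inequality uses $A^2\le C_0/2$ and the definition of $N$. Property (d) follows from (4). ∎

### B. Proof of Theorem 1

We prove both parts with one construction.

**Step 1) Parameters.** For Part 1, take $L_0=L$, $\Delta_0=\Delta/2$, $\mu=0$, and the given $C_0$. On $\mathbb R^{K+1}$, define

$$\phi(y)=\frac L8\Big[\frac{(y_0-R)^2}{K+1}+\sum_{l=1}^K(y_l-y_{l-1})^2\Big],\qquad R^2=\frac{4(K+1)\Delta}{L}.$$

This function is non-negative, convex and $L$-smooth, and $\phi(0)=\Delta/2$.

The vector $\xi$ with $\xi_l=K+1+l$ satisfies $\langle\nabla\phi(y),\xi\rangle=\frac L4(y_K-R)$ and $\|\xi\|^2\le4(K+1)^3$. Hence

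$$y_K=0\quad\Longrightarrow\quad\|\nabla\phi(y)\|^2\ge\frac{L\Delta}{16(K+1)^2}. \tag{11}$$

For Part 2, take $L_0=L/2$, $C_0=C/(1+B)$, $\Delta_0=C_0/(2\mu)$ and $\phi=0$.

In each part, the argument of $\Psi_s$ in the theorem equals $N=sL_0\Delta_0/(3C_0)$. If $N\le1$, the claimed bound is negative and there is nothing to prove. We therefore assume $N>1$ and take the maps $w_j$ from Lemma 2.

**Step 2) A run for each circulation.** Fix $\bar\lambda\in\Lambda^+$ and $\delta\in(0,1)$. The set $\Lambda_\delta=(1-\delta)\Lambda+\delta\bar\lambda$ is a compact convex subset of $\Lambda^+$.

For $k=0,\dots,K$ in turn, we define continuous maps $x^k,g^k$ on $\Lambda_\delta$. At the same time, we extend a pointwise orthonormal family of Lipschitz maps $\Lambda_\delta\to\mathbb R^d$, which is initially empty.

1. Set $x^k=X_k(g^0,\dots,g^{k-1})$, with $x^0=0$.
2. By Lemma 3 in the Appendix, append one member to the family so that $x^k$ lies within distance $\delta$ of its span.
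3. By Lemma 3 applied twice to the zero map, append two more members, $e_k$ and $e_k'$.
4. Let $y^k=(\langle x^k,e_0'\rangle,\dots,\langle x^k,e_{k-1}'\rangle,0,\dots,0)\in\mathbb R^{K+1}$, and set
$$g^k=\sum_{l\le k}\big(w_{k,l}\,e_l+\partial_l\phi(y^k)\,e_l'\big)+\mu x^k. \tag{12}$$

Lemma 3 applies each time, since $(K+1)^2+1+(3K+2)<(K+3)^2\le d$. By construction,

$$|\langle x^i,e_k\rangle|\le\delta,\qquad|\langle x^i,e_k'\rangle|\le\delta\qquad(k\ge i). \tag{13}$$

**Step 3) The fixed point.** Put $p_j=\sum_{l=0}^Kw_{j,l}e_l$ and $x^{-1}=0$. Define the edge weights

$$a_{-1,0}=-\Delta_0,\qquad a_{ij}=\langle p_j,x^i-x^j\rangle+\frac{\|p_i-p_j\|^2}{2L_0}\quad(i\ge0). \tag{14}$$

The vector $a(\lambda)$ is continuous on $\Lambda_\delta$. By flow balance, property (c) and (13),

$$\sum_{i,j}\lambda_{ij}\langle p_j,x^i-x^j\rangle=\sum_i\langle x^i,(\mathcal Lp)(i)\rangle=\sum_{0\le i\le k\le K}(\mathcal Lw_{\cdot,k})(i)\,\langle x^i,e_k\rangle\le c\,\delta .$$

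Here $c$ depends on neither $\lambda$ nor $\delta$, because the $w_j$ are bounded. The edge $(-1,0)$ contributes zero to the left side. Combining this with property (d), we obtain

$$\langle\lambda,a(\lambda)\rangle\le c\,\delta\qquad\text{for all }\lambda\in\Lambda_\delta.$$

By Brouwer's theorem, the continuous map $\lambda\mapsto\operatorname{Proj}_{\Lambda_\delta}(\lambda+a(\lambda))$ has a fixed point $\lambda^\delta$. The optimality condition for the projection gives

$$\langle\lambda,a(\lambda^\delta)\rangle\le\langle\lambda^\delta,a(\lambda^\delta)\rangle\le c\,\delta\qquad\text{for all }\lambda\in\Lambda_\delta. \tag{15}$$

Let $\delta\to0$ along a sequence on which the bounded vectors $w_j,e_l,e_l'$, evaluated at $\lambda^\delta$, converge. By (12) and the continuity of the maps $X_k$, the vectors $x^k$ and $g^k$ converge too. From now on, all symbols denote these limits.

The limits satisfy $x^k=X_k(g^0,\dots,g^{k-1})$, equation (12), properties (a) and (b), and (13) with $\delta=0$. By (15), $\langle\lambda,a\rangle\le0$ for every $\lambda\in\Lambda$. In particular, no directed cycle has positive weight.

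**Step 4) The objective.** By Lemma 4 in the Appendix, there is a convex $L_0$-smooth function $F\ge0$ with

$$F(0)\le\Delta_0,\qquad\nabla F(x^k)=p_k\quad(0\le k\le K).$$

It depends only on the projection onto $\operatorname{span}\{e_l\}$. Define

$$f(x)=F(x)+\phi\big(\langle x,e_0'\rangle,\dots,\langle x,e_K'\rangle\big)+\frac\mu2\|x\|^2 .$$

The first two terms act on orthogonal subspaces. So $f$ is $(L_0+\mu)$-smooth and $\mu$-strongly convex. In Part 2, $N>1$ forces $L>12\mu$, so $L_0+\mu\le L$ in both parts. Also, $f(0)-f^\star\le\Delta_0+\phi(0)\le\Delta$.

By (13), the argument of $\phi$ at $x^k$ is $y^k$. Since $y^k_l=0$ for $l\ge k$, we have $\partial_l\phi(y^k)=0$ for $l>k$. Comparing $\nabla f(x^k)$ with (12), and using (a), we find

$$\eta^k=-\sum_{l>k}w_{k,l}e_l,\qquad\|\eta^k\|^2\le B\|p_k\|^2+C_0. \tag{16}$$

In Part 1, orthogonality and (11) give

$$\|\nabla f(x^k)\|^2\ge\|p_k\|^2+\frac{L\Delta}{16(K+1)^2}.$$

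Thus (16) and the condition on $C_0$ imply Assumption 3. Property (b) gives the stated bound.

In Part 2, convexity gives $\langle p_k,x^k\rangle\ge F(x^k)-F(0)\ge-\Delta_0$. Therefore

$$\|\nabla f(x^k)\|^2=\|p_k+\mu x^k\|^2\ge\|p_k\|^2-2\mu\Delta_0=\|p_k\|^2-C_0 .$$

Since $(1+B)C_0=C$, inequality (16) again implies Assumption 3. Property (b) and $C_0\le C$ give the stated bound. ∎

### C. Proof of Lemma 1

Fix $y\in\mathbb R^d$. Put $x^+=x-\gamma g$, $p=(x-y)/\tau$, and $Y=f(x)-f(y)-\frac\tau2\|p\|^2$. By Young's inequality,

$$\frac{\|x^+-y\|^2}{2(\tau-\gamma)}\ge\langle p,x^+-y\rangle-\frac{\tau-\gamma}2\|p\|^2=\frac{\tau+\gamma}2\|p\|^2-\gamma\langle p,g\rangle .$$

Together with smoothness, this gives

$$f(x^+)-f(y)-\frac{\|x^+-y\|^2}{2(\tau-\gamma)}\le Y+\gamma\Big[\langle p,g\rangle-\frac{\|p\|^2}2-\langle\nabla f(x),g\rangle\Big]+\frac{L\gamma^2}2\|g\|^2 .$$

We have $Y\le D_\tau(x)$ by definition, and $Y\le\tau\big(\langle\nabla f(x),p\rangle-\frac12\|p\|^2\big)$ by convexity. Combine these two bounds with weights $1-\sigma\gamma/\tau$ and $\sigma\gamma/\tau$. The bracket then becomes

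$$\langle p,g+\sigma\nabla f(x)\rangle-\frac{1+\sigma}2\|p\|^2-\langle\nabla f(x),g\rangle .$$

Its maximum over $p$ is

$$\frac{\|g+\sigma\nabla f(x)\|^2}{2(1+\sigma)}-\langle\nabla f(x),g\rangle=\frac{\|g-\nabla f(x)\|^2-(1-\sigma^2)\|\nabla f(x)\|^2}{2(1+\sigma)} .$$

Maximizing over $y$ completes the proof. ∎

### D. Proof of Theorem 2

**Step 1) Absorbing the momentum.** Let $\tilde x^k=x^k-\frac{\gamma(1-\beta)}\beta v^{k-1}$. From (1),

$$\tilde x^0=x^0,\qquad\tilde x^{k+1}=\tilde x^k-\gamma g^k,\qquad\|\nabla f(x^k)-\nabla f(\tilde x^k)\|\le\varepsilon\|v^{k-1}\| .$$

Write $a_k=(\mathbf E\|\nabla f(\tilde x^k)\|^2)^{1/2}$ and $b_k=(\mathbf E\|v^{k-1}\|^2)^{1/2}$. Assumption 3 and Minkowski's inequality give

$$\big(\mathbf E\|g^k-\nabla f(\tilde x^k)\|^2\big)^{1/2}\le\sqrt{B(a_k+\varepsilon b_k)^2+C}+\varepsilon b_k\le\sqrt{Ba_k^2+C}+2\varepsilon b_k .$$

Let $T_k=\mathbf E\|g^k-\nabla f(\tilde x^k)\|^2-(1-\sigma^2)a_k^2$. By Cauchy–Schwarz and $1-\sigma^2=B+64\varepsilon$,

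$$
\begin{aligned}
T_k&\le-62\varepsilon a_k^2+(1+2\varepsilon)(C+2\varepsilon b_k^2),\\
\mathbf E\|g^k\|^2&\le(2+2\varepsilon)(2a_k^2+C+2\varepsilon b_k^2)\le5a_k^2+3C+5\varepsilon b_k^2 .
\end{aligned}
$$

Put $W_k=\frac{5\varepsilon^2}{2L}b_k^2$ and $C'=(1+38\varepsilon)C$. Convexity of the squared norm gives

$$W_{k+1}\le(1-\beta)W_k+\tfrac52\varepsilon\gamma\,\mathbf E\|g^k\|^2.$$

Since $L\gamma\le\varepsilon$, every $\omega\in[\frac14,\frac12]$ satisfies

$$
\begin{aligned}
\gamma\omega T_k+\frac{L\gamma^2}2\mathbf E\|g^k\|^2+W_{k+1}
&\le(1-\beta)W_k+\gamma\omega T_k+3\varepsilon\gamma\,\mathbf E\|g^k\|^2\\
&\le(1-\beta)W_k+\varepsilon\gamma(1+17\varepsilon)b_k^2+\gamma\omega C'\\
&\le(1-\beta/2)W_k+\gamma\omega C' .
\end{aligned}\tag{17}
$$

The second line uses $62\omega\ge15$. The third uses $1+17\varepsilon\le5/4$.

**Step 2) Telescoping.** Let $\tau_k=\nu/L+(K-k)\gamma$ and $\Phi_k=\mathbf E\,D_{\tau_k}(\tilde x^k)+W_k\ge0$. Since $\nu\ge2\varepsilon$, we have $\sigma\gamma/\tau_k\le\beta/2$. For $k<K$, Lemma 1 and (17) with $\omega=\frac1{2(1+\sigma)}$ yield

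$$\Phi_{k+1}\le\Big(1-\frac{\sigma\gamma}{\tau_k}\Big)\Phi_k+\frac{\gamma C'}{2(1+\sigma)} .$$

Bernoulli's inequality gives $1-\sigma\gamma/\tau_k\le(\tau_k/\tau_{k-1})^\sigma$. Hence

$$\tau_k^{-\sigma}\Phi_{k+1}\le\tau_{k-1}^{-\sigma}\Phi_k+\frac{C'}{2(1+\sigma)}\gamma\tau_k^{-\sigma}.$$

Fix $k_0\le K$ and put $t=\tau_{k_0}/\tau_K$. We sum over $k_0\le k<K$ and use

$$\sum_{k=k_0}^{K-1}\gamma\tau_k^{-\sigma}\le\tau_K^{1-\sigma}\Psi_\sigma(t),\qquad\Big(\frac{\tau_{K-1}}{\tau_K}\Big)^\sigma\le1+\frac\varepsilon\nu.$$

This gives

$$\frac{\Phi_K}{\tau_K}\le\Big(1+\frac\varepsilon\nu\Big)\Big[\frac{L\Phi_{k_0}}{\nu t^\sigma}+\frac{C'\Psi_\sigma(t)}{2(1+\sigma)}\Big].$$

Smoothness implies $D_\tau(x)\ge\frac{\tau}{2(1+L\tau)}\|\nabla f(x)\|^2$. By Cauchy–Schwarz,

$$\frac{\Phi_K}{\tau_K}\ge\frac{a_K^2}{2(1+\nu)}+\frac{5\varepsilon^2b_K^2}{2\nu}\ge\frac{(a_K+\varepsilon b_K)^2}{2(1+2\nu)}\ge\frac{\mathbf E\|\nabla f(x^K)\|^2}{2(1+2\nu)} .$$

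Consequently,

$$\mathbf E\|\nabla f(x^K)\|^2\le(1+2\nu)\Big(1+\frac\varepsilon\nu\Big)\Big[\frac{2L\Phi_{k_0}}{\nu t^\sigma}+\frac{C'\Psi_\sigma(t)}{1+\sigma}\Big]. \tag{18}$$

Taking $k_0=0$ and using $\Phi_0\le\Delta$ proves Part 1.

**Step 3) Strong convexity.** Let $\bar\Phi_k=\mathbf E[f(\tilde x^k)-f^\star]+W_k$, so that $\Phi_k\le\bar\Phi_k$. Observe that

$$-\mathbf E\langle\nabla f(\tilde x^k),g^k\rangle\le\tfrac12\big(T_k-\sigma^2a_k^2\big),\qquad a_k^2\ge2\mu\,\mathbf E[f(\tilde x^k)-f^\star].$$

Smoothness, (17) with $\omega=\frac12$, and $\gamma\mu\le\beta/2$ then give

$$\bar\Phi_{k+1}\le(1-\gamma\mu\sigma^2)\bar\Phi_k+\gamma C'/2.$$

Therefore

$$\Phi_k\le(1-\gamma\mu\sigma^2)^k\Delta+\frac{C'}{2\mu\sigma^2}.$$

Insert this into (18) with $k_0=K-H$. Since $1\le\kappa/\nu\le t\le3\kappa/\nu$, Part 2 follows. ∎

### E. Proof of Corollary 1

The lower bounds follow from Theorem 1, with $C_0=C$ in the convex case.

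For the upper bounds, apply Theorem 2. In the convex case, take $K=\lceil\kappa/(\gamma L)\rceil$, so that $\kappa/\nu\le t\le3\kappa/\nu$. In the strongly convex case, take $K$ so large that the first term in the bracket is at most $C$. In both cases,

$$\mathbf E\|\nabla f(x^K)\|^2\le\chi C\Big[\frac2{\sigma^2}\Big(\frac\kappa\nu\Big)^{1-\sigma}+\frac{\Psi_\sigma(3\kappa/\nu)}{1+\sigma}\Big].$$

If $B>0$, choose $\nu=1$ and $\varepsilon=s^2/(128\ln\kappa)$. Then $\sigma^2\ge s^2/2$ and $s-\sigma\le64\varepsilon/s\le1/(2\ln\kappa)$. So the right side is $O(C\kappa^{1-s})$.

If $B=0$, choose $\nu=1/\ln\kappa$ and $\varepsilon=1/\ln^2\kappa$, which are admissible for large $\kappa$. Then $\chi$, $\sigma$ and $(3\kappa/\nu)^{1-\sigma}$ all tend to $1$. Since $\Psi_\sigma(t)\le t^{1-\sigma}\ln t$ for $t\ge1$, the right side is at most $(\frac12+o(1))C\ln\kappa$. ∎

### F. Proof of Proposition 1

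By Jensen's inequality and contractivity,

$$\|\eta^k\|^2\le\frac{1-\alpha}n\sum_i\|\nabla f_i(x^k)\|^2\le(1-\alpha)\big(\|\nabla f(x^k)\|^2+\zeta^2\big).$$

So Assumption 3 holds with $B=1-\alpha$ and $C=(1-\alpha)\zeta^2$. Corollary 1 gives the upper bound.

For the lower bound, take $f$ and $\eta^k$ from Part 2 of Theorem 1 with these constants. Since $d>K$, there is a unit vector $b$ orthogonal to $\nabla f(x^0),\dots,\nabla f(x^{K-1})$. Set

$$f_1(x)=f(x)+\zeta\langle b,x\rangle,\qquad f_2(x)=f(x)-\zeta\langle b,x\rangle.$$

Let $Q^k$ add $\eta^k$ to the two vectors $\nabla f(x^k)\pm\zeta b$, and let it fix every other vector. Both vectors have squared norm $\|\nabla f(x^k)\|^2+\zeta^2$, so $Q^k$ is $\alpha$-contractive. The server receives exactly $\nabla f(x^k)+\eta^k$, and the bound of Theorem 1 applies. ∎

## VI. Conclusion

We determined how far the last-iterate guarantee for biased momentum methods can be improved on convex and strongly convex problems. The factor $\kappa$ can be reduced to order $\kappa^{1-\sqrt{1-B}}$, or to $\frac12\ln\kappa$ when $B=0$, and no continuous method does better. Reaching the $O(C)$ level of the best iterate requires a random or discontinuous choice.

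Two questions remain open. Our hard instances have dimension of order $K^2$, so the floor in a fixed dimension is unknown. For $C=0$, the optimal exponent of $1/K$ is only located between $\sqrt{1-B}$ and $2\sqrt{1-B}$.

## Appendix: Basic Facts

**Lemma 3.** Let $S\subset\mathbb R^m$ be compact. Let $b_1,\dots,b_\ell:S\to\mathbb R^d$ be Lipschitz and pointwise orthonormal, where $\ell\ge0$ and $m+\ell<d$. For every continuous $x:S\to\mathbb R^d$ and every $\delta>0$, the orthonormal family can be extended by a Lipschitz map $b_{\ell+1}$ such that

$$\operatorname{dist}\big(x(\lambda),\operatorname{span}\{b_1(\lambda),\dots,b_{\ell+1}(\lambda)\}\big)\le\delta\qquad\text{for all }\lambda\in S.$$

*Proof.* Choose a polynomial map $\hat x$ within $\delta/2$ of $x$ on $S$. The set

$$\Big\{\sum_it_ib_i(\lambda)-\hat x(\lambda):\ \lambda\in S,\ t\in\mathbb R^\ell\Big\}$$

is a locally Lipschitz image of a subset of $\mathbb R^{m+\ell}$. It therefore has measure zero in $\mathbb R^d$.

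Pick $\xi$ outside this set with $\|\xi\|\le\delta/2$. The component of $\hat x+\xi$ orthogonal to $b_1,\dots,b_\ell$ is Lipschitz and never vanishes. By compactness, its norm is bounded away from zero. Normalizing it gives $b_{\ell+1}$. ∎

The next lemma is a form of smooth convex interpolation [13]. We include its short proof.

**Lemma 4.** Let $x^j,p_j\in\mathbb R^d$ for $j\in V$, with $x^{-1}=x^0=p_{-1}=0$. Suppose that no directed cycle has positive weight under (14). Then there is a convex $L_0$-smooth function $F\ge0$ with $F(0)\le\Delta_0$ and $\nabla F(x^i)=p_i$ for all $i\ge0$. It depends only on the projection onto $\operatorname{span}\{p_j\}$.

*Proof.* Let $\pi_i$ be the largest weight of a walk from $i$ to $-1$, allowing the empty walk. This maximum exists because no cycle has positive weight. We have $\pi_{-1}=0$ and $\pi_i\ge a_{ij}+\pi_j$ on every edge. The edge $(-1,0)$ gives $\pi_0\le\Delta_0$. Define

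$$h(y)=\max_{j\in V}\Big\{\pi_j+\langle p_j,y-x^j\rangle+\frac{\|p_j\|^2}{2L_0}\Big\},\qquad F(x)=\min_y\Big\{h(y)+\frac{L_0}2\|y-x\|^2\Big\}.$$

As a Moreau envelope, $F$ is convex and $L_0$-smooth. The piece $j=-1$ shows that $F\ge0$. Both $h$ and $F$ are invariant under translations orthogonal to all the $p_j$.

Fix $i\ge0$ and let $y=x^i-p_i/L_0$. At this point, piece $i$ equals $\pi_i-\|p_i\|^2/(2L_0)$. Any other piece $j$ equals $\pi_j+a_{ij}-\|p_i\|^2/(2L_0)$, which is no larger. So piece $i$ is active, and $p_i\in\partial h(y)$.

Thus $y$ attains the minimum that defines $F(x^i)$. It follows that $\nabla F(x^i)=L_0(x^i-y)=p_i$ and $F(x^i)=\pi_i$. In particular, $F(0)=\pi_0\le\Delta_0$. ∎

## References

[1] A. Beikmohammadi, S. Khirirat, and S. Magnússon, "Parallel momentum methods under biased gradient estimations," arXiv:2403.00853, 2024.

[2] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051, 2020.

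[3] P. Vernimmen and F. Glineur, "Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions," arXiv:2506.17145, 2025.

[4] A. Vasin et al., "On solving minimization and min-max problems by first-order methods with relative error in gradients," arXiv:2503.06628, 2025.

[5] A. Vasin and A. Gasnikov, "Applying potential theory to lower bounds for gradient methods with a relative error oracle," arXiv:2611.38643, 2026.

[6] A. Shyam and B. Bullins, "On the limits of biased derivative information for nonconvex stochastic optimization," arXiv:2606.19553, 2026.

[7] N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa, "Tight analyses for non-smooth stochastic gradient descent," in *COLT*, 2019.

[8] P. Jain, D. Nagaraj, and P. Netrapalli, "Making the last iterate of SGD information theoretically optimal," in *COLT*, 2019.

[9] M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," arXiv:2307.11134, 2023.

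[10] G. Kornowski and O. Shamir, "Gradient descent's last iterate is often (slightly) suboptimal," arXiv:2604.13870, 2026.

[11] P. Vernimmen and F. Glineur, "Can acceleration in gradient-norm minimization be anytime? Sharp last-iterate limits in smooth convex optimization," arXiv:2609.05710, 2026.

[12] Y. Drori and O. Shamir, "The complexity of finding stationary points with stochastic gradient descent," in *ICML*, 2020.

[13] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[14] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: A novel approach," *Math. Program.*, vol. 145, 2014.

[15] A. Gaudillière and C. Landim, "A Dirichlet principle for non reversible Markov chains and some recurrence theorems," *Probab. Theory Relat. Fields*, vol. 158, 2014.

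[16] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations," *Acta Math.*, vol. 115, 1966.

[17] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points II: First-order methods," arXiv:1711.00841, 2017.

[18] Y. Liu, Y. Gao, and W. Yin, "An improved analysis of stochastic gradient descent with momentum," in *NeurIPS*, 2020.
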